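# A Sharp Separation Principle for Distributed Optimization with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—The integrated primal-dual proximal (IPLUX) algorithm of Wu, Wang, and Lu is assembled from three methods, which handle sparse equality, dense equality, and nonlinear inequality constraints. We ask whether such an assembly converges whenever its parts do. Each part contains an extrapolation coefficient that IPLUX sets to one, and we let these coefficients $\theta_1,\theta_2,\theta_3$ range over $[0,1]$. Each part alone has an $O(1/k)$ rate whenever its coefficient is positive. The assembly, however, converges with network-independent step-sizes if and only if $\min\{\theta_1,\theta_3\}>0$ and $\min\{\theta_1,\theta_3\}+\theta_2\ge1$. Throughout this region we prove an $O(1/k)$ rate for nonsmooth objectives and constraints. In particular, the consensus averaging in IPLUX can be deleted. When positive coefficients violate the second inequality, the assembly fails on a linear program over every graph with a small enough spectral gap. A primal step-size of the order of that gap is then necessary and sufficient.

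## I. Introduction

This paper studies how distributed algorithms are assembled for the convex problem

$$
\begin{aligned}
\underset{x_1,\ldots,x_n}{\text{minimize}}\quad&\sum_{i=1}^n\big(f_i(x_i)+h_i(x_i)\big)\\
\text{subject to}\quad&\sum_{i=1}^n\bar g_i(x_i)\le0,\qquad\sum_{i=1}^n\bar A_ix_i=\bar b.
\end{aligned}\tag{1}
$$

Node $i$ of a network owns the variable $x_i$, a smooth cost $f_i$, a possibly nonsmooth cost $h_i$, and its share of the constraints.

Wu, Wang, and Lu [1] approach (1) through what they call a *separation principle*. They divide the constraints into three groups, choose a primal-dual method for each group, and add up the terms that the three methods contribute to the primal update. They then prove an $O(1/k)$ rate by analyzing the resulting algorithm, IPLUX, as a whole. Our question is whether the principle is itself a theorem: *if each method converges on its own, does their integration converge, and if not, what else is required?*

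### A. Motivating Examples

The question arises as soon as the three methods are tuned separately.

*1) Penalty Weight:* Sparse equality constraints, such as the dynamics in distributed control, are treated by a linearized method of multipliers. Its penalty weight need not equal its dual step-size. We call their ratio $\theta_1$.

*2) Consensus Weight:* A dense equality constraint, such as the demand balance in economic dispatch, is treated through local copies of a price. These copies are averaged with those of the neighbors, and are also corrected by their accumulated disagreement. We call the ratio of the two gains $\theta_2$.

*3) Queue Update:* Inequality constraints are treated by virtual queues. The classical queue accumulates the current constraint value, while the queue of Yu and Neely [2] accumulates a one-step extrapolation of it. We interpolate between them with a coefficient $\theta_3$.

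With $\theta_1=\theta_2=\theta_3=0.4$, for instance, we will find step-sizes for which each method converges at rate $O(1/k)$ on every network. Yet their integration fails on all sufficiently long paths, however small the fixed step-sizes are.

### B. Literature Review

Distributed methods for (1) include IPLUX, augmented Lagrangian tracking [3], and the decentralized proximal method of multipliers [4]. IPLUX draws on P-EXTRA [5] and on [2]. The queue update of [2] is also the unit extrapolation used for bilinear couplings in [6] and for general couplings in [7].

Smaller extrapolation has been studied for a single method with bilinear coupling. The Chambolle–Pock iterates converge for coefficients above $1/2$ [8], and, by a recent result of Upadhyaya [9], for every positive coefficient. Without extrapolation, an ergodic $O(1/k)$ rate is now known for matrix games [10] and for bilinear problems on bounded domains [11]. On the consensus side, [12] relaxes the spectral conditions on the mixing matrices of EXTRA for smooth problems. These results do not address how the coefficient of one method restricts that of another.

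Our main tool is the class of Zames–Falb multipliers [13], [14], which [15] brought into the analysis of optimization algorithms. The Lyapunov argument of [9] compares consecutive iterates and can be read as using such a multiplier with two terms. Here we construct one with infinitely many terms that serves all three methods at once.

### C. Contributions and Paper Organization

Our results are as follows.

1. We determine exactly which $(\theta_1,\theta_2,\theta_3)\in[0,1]^3$ allow convergence with network-independent step-sizes. This shows that the separation principle is false in general and supplies the missing condition.
2. On the whole admissible region, we prove $O(1/k)$ optimality and feasibility bounds, without strong convexity, compactness, or smooth constraints. The result of [1] concerns the point $(1,1,1)$.
3. For positive coefficients outside this region, we find the exact order of the step-size needed to restore convergence.

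Section II recalls the reformulation of (1), and Section III introduces the family of algorithms. Section IV states the main results, Section V gives the examples that prove their sharpness, and Section VI concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^TAx$, $A^\dagger$ for the pseudoinverse, and $[x]_+$ for the entrywise positive part. A bar on a complex number denotes conjugation, and $x^*$ is the conjugate transpose. For a summable sequence $(a_k)_{k\in\mathbb Z}$, let $\hat a(\omega)=\sum_ka_ke^{-\mathrm ik\omega}$. Integrals are over $[-\pi,\pi]$ unless indicated otherwise, with measure $d\omega/2\pi$. We set

$$D=D(\omega)=1-e^{-\mathrm i\omega},\qquad\Omega=\{\omega:\ 1/4\le|\omega|\le\pi\}.$$

The letter $C$ denotes an absolute constant that may change from line to line.

## II. Problem Reformulation

We use the reformulation in [1, Sec. II]. Each dense inequality $\sum_ig_i(x_i)\le0$ is replaced by $g_i(x_i)\le t_i$ and $\sum_it_i=0$. Stacking all $x_i$ and $t_i$ into $y\in\mathbb R^N$ gives

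$$
\begin{aligned}
\text{minimize}\quad&\Phi(y)=f(y)+h(y)\\
\text{subject to}\quad&G_1(y):=B^sy-c^s=0,\\
&G_2(y):=(\mathbf 1_n\otimes I)^T(By-c)=0,\\
&G_3(y)\le0.
\end{aligned}\tag{2}
$$

The matrix $B$ is block diagonal, so $G_2$ is a sum over all nodes. The groups $G_1$ and $G_3$ are sparse: each of their entries is a sum over one node and some of its neighbors in a connected undirected graph. Any group may be absent, in which case its terms are omitted below. We let $\mathcal S\subseteq\{1,3\}$ index the sparse groups that are present.

## III. Algorithm

Each of the three methods supplies a function $\Delta_i^k$ to the primal update and has its own dual update. Fix $\theta_1,\theta_2,\theta_3\in[0,1]$ and positive parameters $\alpha_1,\alpha_2,\alpha_3,\gamma_1,\gamma_3,\rho$.

### A. Methods for Sparse Constraints

For $i\in\{1,3\}$, let $\Delta_i^k(y)=\langle v_i(k),G_i(y)\rangle+\frac{\alpha_i}2\|y-y(k)\|^2$, with

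$$v_1(k+1)=v_1(k)+\gamma_1\big((1+\theta_1)G_1(y(k+1))-\theta_1G_1(y(k))\big),\tag{3}$$

$$v_3(k+1)=\big[v_3(k)+\gamma_3\big((1+\theta_3)G_3(y(k+1))-\theta_3G_3(y(k))\big)\big]_+.\tag{4}$$

The first method is the linearized method of multipliers with dual step-size $\gamma_1$ and penalty weight $\theta_1\gamma_1$.

For $\theta_1=1$, it is the method of [1, Sec. III-A], whose multiplier is $v_1(k)-\gamma_1G_1(y(k))$. For $\theta_3=\gamma_3=1$, the vector $v_3(k)-G_3(y(k))$ is the virtual queue of [1], [2].

### B. Method for Dense Constraints

Let $W=P^W\otimes I$ and $H=P^H\otimes I$. As in [1, Sec. III-B], let

$$\Delta_2^k(y)=\big\langle Wu(k)-\tfrac1\rho z(k),By-c\big\rangle+\tfrac1{2\rho}\|By-c\|^2+\tfrac{\alpha_2}2\|y-y(k)\|^2,$$

$$u(k+1)=Wu(k)+\tfrac1\rho\big(By(k+1)-c-z(k)\big),\tag{5}$$

$$z(k+1)=z(k)+\rho Hu(k+1).\tag{6}$$

In the next assumption, $\kappa\in(0,1)$ is the absolute constant of Lemma 1 below.

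**Assumption 1.** The matrices $P^W,P^H\in\mathbb R^{n\times n}$ are symmetric and positive semidefinite, with off-diagonal entries supported on the links. Moreover, $P^W\mathbf 1_n=\mathbf 1_n$, $\operatorname{Null}(P^H)=\operatorname{span}(\mathbf 1_n)$, and

$$P^W+\theta_2P^H\preceq I,\qquad(1-\kappa)P^W+P^H\preceq I.\tag{7}$$

The condition $P^W+P^H\preceq I$ imposed in [1] is (7) with $\theta_2=1$.

For a standard choice, let $P$ be the graph Laplacian with link weights $1/(2\max\{\deg i,\deg j\})$, so that $0\preceq P\preceq I$. Take

$$P^H=\beta P,\qquad P^W=I-\theta_2P^H,\qquad\beta\in(0,1].\tag{8}$$

Assumption 1 then holds if $\beta\le\kappa$. Under (8), for $k\ge1$,

$$\rho Wu(k)-z(k)=\rho u(k)-\big((1+\theta_2)z(k)-\theta_2z(k-1)\big).$$

Thus $\theta_2$ is also an extrapolation coefficient.

### C. Integrated Algorithm

Start from any $y(0)\in\operatorname{dom}h$, $v_1(0)$, $v_3(0)\ge0$, $u(0)$, and $z(0)\in\operatorname{Range}(H)$. At each iteration, compute

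$$y(k+1)=\arg\min_y\ \langle\nabla f(y(k)),y\rangle+h(y)+\sum_i\Delta_i^k(y),\tag{9}$$

and then apply (3)–(6). Only the total proximal weight $\alpha=\sum_i\alpha_i$ matters, and $1/\alpha$ is the primal step-size. The coefficients $\theta_i$ do not affect which quantities are local, so the distributed implementation of [1, Sec. III-E] carries over. The output is $\bar y(k)=\frac1k\sum_{\ell=1}^ky(\ell)$.

## IV. Convergence Analysis

We work under the following conditions.

**Assumption 2.** Problem (2) has these properties.

(a) The function $h$ is proper, closed, and convex. The function $f$ and the entries of $G_3$ are real-valued and convex, and $f$ is differentiable.

(b) On $\operatorname{dom}h$, the maps $\nabla f$ and $G_3$ have Lipschitz constants $L_f$ and $L_3$.

(c) There are a feasible $y^\star\in\operatorname{dom}h$ and multipliers $v_1^\star,v_2^\star,v_3^\star$, with $v_3^\star\ge0$, such that

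$$\Gamma(y):=\Phi(y)-\Phi(y^\star)+\sum_{i=1}^3\langle v_i^\star,G_i(y)\rangle\ge0\quad\forall y.\tag{10}$$

Part (c) follows from the solvability and Slater conditions of [1]. It implies $\langle v_3^\star,G_3(y^\star)\rangle=0$ and $\Gamma(y^\star)=0$.

We set $L_1=\|B^s\|$, $L_2=\|B\|$, $u^\star=\mathbf 1_n\otimes v_2^\star$, and $z^\star=By^\star-c\in\operatorname{Range}(H)$. We write $\eta$ for the smallest positive eigenvalue of $P^H$, and

$$\theta=\min_{i\in\mathcal S}\theta_i\qquad(\theta=1\text{ if }\mathcal S=\emptyset).$$

The analysis in [1] compares each iterate with $y^\star$. We also compare it with earlier and later iterates. To this end, define a *filter* to be an operator of Zames–Falb type,

$$(\mathcal Ma)_k=a_k+\sum_{j\ne0}w_j(a_k-a_{k+j}),\qquad w_j\ge0,\tag{11}$$

whose *size* $1+\sum_j|j|w_j$ is finite. Its symbol is $m(\omega)=1+\sum_jw_j(1-e^{\mathrm ij\omega})$. Its adjoint $\mathcal M^*$ is a filter with symbol $\bar m$.

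The first lemma gives one filter that is compatible with the proximal term, the sparse methods, and the dense method.

**Lemma 1.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For $0<\theta\le\vartheta\le1$, there are filters $\mathcal M_\theta$ and $\mathcal N_{\theta,\vartheta}$ of size at most $C$ whose symbols $m_\theta$ and $\nu$ satisfy:*

*(a) $\operatorname{Re}(m_\theta\bar D)\ge\frac\theta2|D|^2$ and $|m_\theta-m_1|\le C|D|$.*

*(b) $\operatorname{Re}(\bar\nu D)\ge|D|^4$ and $|e^{\mathrm i\omega}m_\theta-\bar\nu(1+\vartheta D)|\le C|D|^3$.*

*(c) Suppose $W,H\succeq0$, $W+(1-\theta)H\preceq I$, and $(1-\kappa)W+H\preceq I$. Then*

$$F_\theta(\omega):=\operatorname{Re}\Big[m_\theta\Big(I-e^{-\mathrm i\omega}W+\frac{e^{-\mathrm i\omega}}DH\Big)\Big]$$

*is positive semidefinite for $\omega\ne0$, and $F_\theta\succeq I/50$ on $\Omega$. For $\theta=1$, also $F_1\succeq(I-W)/2$.*

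*Proof:* See Appendix A. ∎

Because the filters look into the future, a finite run has to be continued before they can be applied. The second lemma provides a suitable continuation.

**Lemma 2.** *Let $\mathcal M$ be a filter and let $a_1,\ldots,a_K$ be vectors. They extend to a sequence with $a_k=0$ for $k\le0$ and $(\mathcal Ma)_k=0$ for $k>K$, of the form*

$$a_k=\sum_{\ell=1}^K\pi_{k\ell}a_\ell,\qquad\pi_{k\ell}\ge0,\quad\sum_\ell\pi_{k\ell}\le1,\quad\sum_k\pi_{k\ell}<\infty.$$

*If $\|a_K\|=\max_{1\le k\le K}\|a_k\|$, then $\|a_K\|^2\le C'\int_\Omega\|\hat a\|^2$, where $C'$ depends only on an upper bound on the size of $\mathcal M$.*

*Proof:* See Appendix B. ∎

Next, define

$$E(k)=\alpha\|y(k)-y^\star\|^2+\rho\|u(k)-u^\star\|^2+\sum_{i\in\mathcal S}\frac{\|v_i(k)-v_i^\star\|^2}{\gamma_i},$$

$$R=E(0)+\frac1\rho\|z(0)-z^\star\|_{H^\dagger}^2+\rho\|u^\star\|^2+\sum_{i\in\mathcal S}\frac{\|v_i^\star\|^2}{\gamma_i},$$

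$$s_i(k)=\frac{v_i(k)-v_i(k-1)}{\gamma_i}-(1+\theta_i)G_i(y(k))+\theta_iG_i(y(k-1)).$$

By (3) and (4), $s_1(k)=0$, $s_3(k)\ge0$, and $\langle s_3(k),v_3(k)\rangle=0$.

For a sufficiently large absolute constant $C_0\ge1$, consider two alternative conditions:

$$\theta+\theta_2\ge1\quad\text{and}\quad\alpha\theta\ge C_0\Big(L_f+\sum_{i\in\mathcal S}\gamma_iL_i^2\Big),\tag{12}$$

$$\theta_2>0\quad\text{and}\quad\alpha\theta\ge C_0\Big(L_f+\sum_{i\in\mathcal S}\gamma_iL_i^2+\frac{L_2^2}{\rho\theta_2\eta}\Big).\tag{13}$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $\theta>0$, and let (12) or (13) hold. Then, for all $k\ge1$,*

$$E(k)\le\frac{CR}{\theta^2},\qquad\Sigma_k:=\sum_{\ell=1}^k\big(\Gamma(y(\ell))+\langle v_3^\star,s_3(\ell)\rangle\big)\le\frac{CR}\theta.$$

*Proof:* See Appendix C. ∎

**Theorem 1.** *Under the conditions of Lemma 3, for all $k\ge1$,*

$$|\Phi(\bar y(k))-\Phi(y^\star)|\le\frac{CR}{\theta k},\qquad\|G_2(\bar y(k))\|\le\frac{C\sqrt{n\rho R}}{\theta k},$$

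$$\|G_1(\bar y(k))\|\le\frac{C\sqrt{R/\gamma_1}}{\theta k},\qquad\|[G_3(\bar y(k))]_+\|\le\frac{C\sqrt{R/\gamma_3}}{\theta k}.$$

*If the dense group is absent, the requirement $\theta+\theta_2\ge1$ can be dropped from (12), both here and in Lemma 3.*

*Proof:* See Appendix D. ∎

The step-size conditions of [1] involve only Lipschitz constants and no spectral information about the graph. We now identify all coefficients that retain this property.

Call the algorithm *scalable* if, for every $\bar L\ge1$, one choice of $\alpha,\gamma_1,\gamma_3,\rho,\beta$ drives the objective error and the constraint violations at $\bar y(k)$ to zero in all of the following situations:

- on every connected graph, with the weights (8);
- for every problem satisfying Assumption 2 with $L_f,L_1,L_2,L_3\le\bar L$;
- from every initial state.

A single method is scalable if this holds for problems containing only its group of constraints. Theorem 1 with (12) immediately gives the following.

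**Corollary 1.** *Run alone, each sparse method is scalable when its coefficient is positive, and the dense method is scalable for every $\theta_2\in[0,1]$. Moreover, IPLUX with $W=I$, that is, $(\theta_1,\theta_2,\theta_3)=(1,0,1)$, is scalable. In each case the rate is $O(1/k)$.*

Our main result describes the integration completely.

**Theorem 2.** *Let $(\theta_1,\theta_2,\theta_3)\in[0,1]^3$ and $\theta=\min\{\theta_1,\theta_3\}$.*

*(a) The integrated algorithm is scalable if and only if*

$$\theta>0\qquad\text{and}\qquad\theta+\theta_2\ge1.$$

*In that case it attains the rate $O(1/k)$.*

*(b) Suppose $\theta,\theta_2>0$ and $\theta+\theta_2<1$. Fix $\bar L\ge1$, $\gamma_1,\gamma_3,\rho$, and $\beta\le\kappa$. On any connected graph with $n\ge2$ and the weights (8), convergence for all problems with constants at most $\bar L$ requires*

$$\alpha\ge\frac{1-\theta-\theta_2}{\theta\rho\eta}.$$

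*Conversely, a value $\alpha=O(1/\eta)$ gives the rate $O(1/k)$ for all these problems.*

*Proof:* Sufficiency in (a) and (b) follows from Theorem 1 with (12) and (13), respectively. The lower bound in (b) follows from Proposition 1 below. On a path, $\eta=O(1/n^2)$, so the same proposition rules out scalability when $\theta+\theta_2<1$. Proposition 2 rules it out when $\theta=0$. ∎

### A. Comparison with Related Works

Table I lists the closest results.

**Table I.** Extrapolation coefficients covered by convergence results.

| Work | Coefficients | Nonlinear constraints | Dense constraints over a graph |
|---|---|---|---|
| [2], [7] | one, equal to $1$ (merely convex case) | yes | no |
| [8], [9] | one, positive | no | no |
| [10], [11] | one, equal to $0$ (bounded domains) | no | no |
| IPLUX [1] | $(1,1,1)$ | yes | yes |
| Theorem 2 | exact region in $[0,1]^3$ | yes | yes |

The condition $\theta+\theta_2\ge1$ cannot be detected by studying any one method, as Corollary 1 shows. Since it concerns small spectral gaps, experiments on small networks can also miss it.

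We have not optimized or numerically evaluated $\kappa$ and $C_0$. At the point $(1,1,1)$, the explicit step-size rule of [1] remains preferable.

## V. Counterexamples

Both examples start with all variables equal to zero, which is an initialization allowed in [1]. Both satisfy Slater's condition, and in both we place the whole objective in $h$.

### A. Linear Problem

Take any connected graph with $n\ge2$ and the weights (8). Let $\phi$ be a unit eigenvector of $P^H$ for the eigenvalue $\eta$. Number the nodes so that $\phi_1\le\cdots\le\phi_n$.

Let $Q$ have one row $\sqrt{-[P^H]_{ij}/\eta}\,(\mathbf e_j-\mathbf e_i)^T$ for each link $\{i,j\}$ with $i<j$, where the $\mathbf e_i$ are the coordinate vectors. Then $Q^TQ\phi=\phi$ and $Q\phi\ge0$. Consider

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ -\varepsilon\phi^Tx\quad\text{subject to}\quad\sum_ix_i=0,\quad\varepsilon Qx\le0\ \ (\text{or }\varepsilon Qx=0).\tag{14}
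$$

The origin is optimal, with multiplier $0$ for the dense constraint and $Q\phi$ for the sparse one. In the inequality version, any strictly decreasing vector with zero sum is a Slater point. For $\varepsilon\le\sqrt\eta$, all the Lipschitz constants are at most one. Here $\theta=\theta_3$ for the inequality version and $\theta=\theta_1$ for the equality version.

**Proposition 1.** *Let $\alpha,\gamma_1,\gamma_3,\rho>0$ satisfy*

$$\theta(1+\alpha\rho\eta)+\theta_2<1.\tag{15}$$

*Then, for all sufficiently small $\varepsilon>0$, the objective error of the running average on (14) does not tend to zero. In the equality version, the state of the algorithm grows exponentially.*

*Proof:* See Appendix E. ∎

Informally, on a poorly connected graph the dense method delays the response of $x$ to the other multipliers by $1-\theta_2$ iterations. The sparse methods look only $\theta$ iterations ahead, and this must cover the delay.

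### B. Nonsmooth Problem

Suppose $\theta_j=0$ for some $j\in\{1,3\}$, and fix any step-sizes. Let $T\ge8$ be a multiple of $4$, and set

$$\omega=\frac{2\pi}T,\qquad\delta=\frac{1-\cos\omega}4,\qquad\varepsilon^2=\frac{2\alpha(1-\cos\omega)}{\gamma_j}.$$

Take $T$ large enough that $\varepsilon\le1/2$. Give one node the following problem, and give the other nodes no costs or constraints:

$$
\begin{aligned}
\underset{\xi\in\mathbb R,\ \sigma\in[-\delta/2,0]}{\text{minimize}}\quad&-(\alpha\sin\omega)\xi+\tfrac12\sigma^2\\
\text{subject to}\quad&\varepsilon\xi=0\ \text{ if }j=1,\qquad\varepsilon\xi\le0\ \text{ if }j=3,\\
&g(\xi,\sigma):=\tfrac12\max\{\xi-1+\delta,\ \sigma-2\delta\}\le0.
\end{aligned}\tag{16}
$$

The interval constraint is part of $h$. The origin is optimal, with value $0$ and multipliers $\alpha\sin\omega/\varepsilon$ and $0$. All the Lipschitz constants are at most one.

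**Proposition 2.** *On (16), the objective error of the running average has a positive limit inferior.*

*Proof:* See Appendix F. ∎

Thus the extrapolation-free guarantees of [10], [11] do not extend to nonsmooth nonlinear constraints with step-sizes that depend only on Lipschitz constants.

## VI. Conclusion

The three methods in IPLUX can each converge while their integration fails. Over the full range of their extrapolation coefficients, integration with network-independent step-sizes is possible exactly when $\min\{\theta_1,\theta_3\}$ is positive and at least $1-\theta_2$, and the $O(1/k)$ rate is then preserved. For all other positive coefficients, the primal step-size has to scale with the spectral gap of the network.

## Appendix

### A. Proof of Lemma 1

*1) Construction of $\mathcal M_\theta$:* Fix a smooth even function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\omega_0\le1/8$, let $\chi(\omega)=\chi_0(\omega/\omega_0)$ on $[-\pi,\pi]$, and let

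$$\tau(\omega)=\mathrm i\chi(\omega)\tan(\omega/2)=\sum_jt_je^{\mathrm ij\omega}.$$

The coefficients $t_j$ are real, odd, and rapidly decreasing. The derivative $\tau'$ is bounded uniformly in $\omega_0$ and is supported on an interval of length $4\omega_0$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_j|t_j|\le\frac\pi{\sqrt3}\Big(\int|\tau'|^2\Big)^{1/2}\le C\sqrt{\omega_0}.$$

Fix $\omega_0$ so that this sum is at most $0.49$, and put $\kappa=|D(\omega_0)|^2\le1/64$.

Let $(\ell_j)$ be the multiple of $(|t_j|)$ with sum $0.49$. Then $\ell_j\ge|t_j|$ and $\ell_0=0$. The function $\ell(\omega)=\sum_j\ell_je^{\mathrm ij\omega}$ is smooth, real, and even. The function $\sigma=\ell/(1-\ell)=\sum_{q\ge1}\ell^q$ has nonnegative Fourier coefficients satisfying $\sigma_j=\ell_j+(\ell*\sigma)_j$. Moreover, $\sigma(\omega)\le\sigma(0)<1$. Define

$$r(\omega)=\frac{1-\sigma(\omega)}{1-\sigma(0)}\ge1,\qquad m_\theta=r\big(1+(2\theta-1)\tau\big).$$

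For $j\ne0$, the $j$th Fourier coefficient of $(1-\sigma(0))m_\theta$ is

$$-\sigma_j+(2\theta-1)\big(t_j-(t*\sigma)_j\big)\le-\sigma_j+\ell_j+(\ell*\sigma)_j=0.$$

Since also $m_\theta(0)=1$, the function $m_\theta$ is the symbol of a filter. Its size is bounded uniformly in $\theta$ because $r$ and $r\tau$ are fixed smooth functions.

We will also need the expansion $r=1+r_2\omega^2+O(\omega^4)$, where

$$r_2=\frac{\sum_jj^2\ell_j}{2(1-0.49)(1-0.98)}\ge6.$$

*2) Proof of (a) and (c):* Let $\lambda=\frac12+(\theta-\frac12)\chi$, which lies between $\theta$ and $\frac12$. We have $D=\frac12|D|^2+\mathrm i\sin\omega$ and $\tan(\omega/2)\sin\omega=\frac12|D|^2$. Therefore

$$\operatorname{Re}(m_\theta\bar D)=r\lambda|D|^2,\qquad\operatorname{Re}(m_\theta D)=r(1-\lambda)|D|^2.$$

Together with $|m_\theta-m_1|\le2r|\tau|$, this proves (a).

Since $e^{-\mathrm i\omega}=1-D$ and $e^{-\mathrm i\omega}/D=-D/|D|^2$,

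$$F_\theta=r\big[I-W+(1-\lambda)(|D|^2W-H)\big].$$

The bracket is affine in $\lambda$. At $\lambda=\theta$ it dominates $I-W-(1-\theta)H\succeq0$. At $\lambda=\frac12$ it dominates

$$\tfrac12\big[I-W+(|D|^2-\kappa)W\big].$$

Wherever $\lambda\ne\theta$, we have $|\omega|\ge\omega_0$ and hence $|D|^2\ge\kappa$. It follows that $F_\theta\succeq0$, and that $F_1\succeq(I-W)/2$. On $\Omega$, we have $\lambda=\frac12$ and $|D|^2-\kappa\ge1/25$, so $F_\theta\succeq I/50$.

*3) Proof of (b):* Near $\omega=0$, we have $\tau=D/(2-D)$, $r=1-r_2D^2+O(|D|^3)$, and $e^{\mathrm i\omega}=1/(1-D)$. Hence

$$e^{\mathrm i\omega}m_\theta=1+\big(\theta+\tfrac12\big)D+\big(\tfrac{3\theta}2+\tfrac14-r_2\big)D^2+O(|D|^3).\tag{17}$$

Put $d=\frac12+\theta-\vartheta\in[-\frac12,\frac12]$. Let $\mathcal N_{\theta,\vartheta}$ have only the two weights

$$w_{-1}=\vartheta d+r_2-\tfrac{3\theta}2-\tfrac14,\qquad w_1=w_{-1}+d.$$

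Both exceed $2$, and $\bar\nu=1+w_{-1}\bar D+w_1D$. Using $\bar D=-D-D^2+O(|D|^3)$, we obtain

$$\bar\nu(1+\vartheta D)=1+(d+\vartheta)D+(\vartheta d-w_{-1})D^2+O(|D|^3).$$

This agrees with (17) through second order, with remainders uniform in $\theta$ and $\vartheta$. The second bound in (b) follows.

Finally, $\operatorname{Re}(D^2)=-|D|^2+\frac12|D|^4$ gives

$$\operatorname{Re}(\bar\nu D)=(\vartheta-\theta)|D|^2+\tfrac{w_1}2|D|^4\ge|D|^4.\qquad∎$$

### B. Proof of Lemma 2

Let $\bar w=1+\sum_jw_j$. Keep the entries with $k\le K$ fixed, and iterate

$$a_k\leftarrow\frac1{\bar w}\sum_jw_ja_{k+j},\qquad k>K,$$

starting from zero. This map is a contraction on $\ell_1(\{k>K\})$ with factor $1-1/\bar w$. At every stage, each entry is a combination of $a_1,\ldots,a_K$ with nonnegative coefficients summing to at most one. Applying the iteration to the coefficients themselves yields the required $\pi_{k\ell}$.

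For the last claim, assume $a_K\ne0$. After projecting onto $a_K$ and rescaling, we may suppose that the sequence is scalar, with $a_K=1$ and $|a_k|\le1$ for all $k$. Let $b=\mathcal Ma$. By (11), $b_K\ge1$ and $|b_k|\le2\bar w$, while $b_k=0$ for $k>K$.

The operator $b_k\mapsto b_k-b_{k+1}$ has symbol $\bar D$, and its powers leave $b_K$ unchanged. Thus, for every integer $q\ge1$,

$$1\le b_K=\int\bar D^q\,\hat b\,e^{\mathrm iK\omega}.$$

Fix a smooth function $\psi$ with values in $[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. On its support, $|D|\le\frac12$. Hence $\bar D^q\psi$ and its derivative tend to zero uniformly as $q\to\infty$, and so does the sum of the absolute values of its Fourier coefficients. Choose $q$ so that this sum is at most $1/(4\bar w)$.

The part of the integral weighted by $\psi$ then has modulus at most $\frac12$. The part weighted by $1-\psi$ has modulus at most $2^q\cdot2\bar w\,(\int_\Omega|\hat a|^2)^{1/2}$. Therefore $\int_\Omega|\hat a|^2\ge(2^{q+2}\bar w)^{-2}$. ∎

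### C. Proof of Lemma 3

We first assume (12). Let $\mathcal M=\mathcal M_\theta$, with weights $w_j$ and $\bar w=1+\sum_jw_j$. Let $\mathcal N_i=\mathcal N_{\theta,\theta_i}$, with symbol $\nu_i$. Sums over $i$ run over $\mathcal S$.

Fix $K\ge1$. For $1\le k\le K$, set

$$e_k=y(k)-y^\star,\qquad p_{i,k}=v_i(k)-v_i^\star,\qquad a_k=u(k)-u^\star.$$

Extend these sequences by Lemma 2, using $\mathcal M$, $\mathcal N_i$, and $\mathcal M^*$, respectively. Note that their entries at $k=0$ are zero, and are not the initial errors. By convexity, $y^\star+e_k\in\operatorname{dom}h$ and $v_3^\star+p_{3,k}\ge0$ for all $k$. Put

$$g_{i,k}=G_i(y^\star+e_k)-G_i(y^\star),\qquad\Gamma_k=\Gamma(y^\star+e_k).$$

All these sequences are summable. For the last one, this follows from $0\le\Gamma_k\le\sum_\ell\pi_{k\ell}\Gamma_\ell$.

Let $S_K$ be the largest of $\sqrt\alpha\|e_k\|$, $\|p_{i,k}\|/\sqrt{\gamma_i}$, and $\sqrt\rho\|a_k\|$ over $1\le k\le K$. It bounds the extended sequences as well. We write $\epsilon$ for any quantity of modulus at most $C(R+\sqrt R\,S_K)$. We will use $L_f\le\alpha$ and $\gamma_iL_i^2\le\alpha$.

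*1) Primal update:* For $y\in\operatorname{dom}h$, convexity and smoothness give

$$\langle\nabla f(y(k-1)),y(k)-y\rangle\ge f(y(k))-f(y)-\tfrac{L_f}2\|y(k)-y(k-1)\|^2.$$

Combining this with the optimality condition of (9) and with (5) yields

$$
\begin{aligned}
&\Gamma(y(k))-\Gamma(y)+\sum_i\langle v_i(k-1)-v_i^\star,\ G_i(y(k))-G_i(y)\rangle\\
&\quad+\langle B^T(u(k)-u^\star)+\alpha(y(k)-y(k-1)),\ y(k)-y\rangle\le\tfrac{L_f}2\|y(k)-y(k-1)\|^2.
\end{aligned}
$$

Add this inequality for $y=y^\star$ with weight $1$, and for $y=y^\star+e_{k+j}$ with weight $w_j$. For $2\le k\le K$, we get

$$
(\mathcal M\Gamma)_k+\sum_i\langle p_{i,k-1},(\mathcal Mg_i)_k\rangle+\langle B^Ta_k+\alpha(e_k-e_{k-1}),(\mathcal Me)_k\rangle\le\bar wL_f\|e_k-e_{k-1}\|^2.\tag{18}
$$

The other indices are treated as follows.

- For $k=1$, (18) holds up to $\epsilon$. The omitted terms are $\langle v_i(0)-v_i^\star,(\mathcal Mg_i)_1\rangle$, $\alpha\langle y(0)-y^\star,(\mathcal Me)_1\rangle$, and $\bar wL_f\|y(0)-y^\star\|^2$.
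- For $k\le0$, (18) reduces to $(\mathcal M\Gamma)_k\le0$, which is true.
- For $k>K$, we have $(\mathcal Me)_k=0$. Thus $y^\star+e_k$ is the convex combination of $y^\star$ and the points $y^\star+e_{k+j}$ with weights $1/\bar w$ and $w_j/\bar w$. The function $\Gamma+\sum_i\langle p_{i,k-1},G_i-G_i(y^\star)\rangle$ vanishes at $y^\star$, and it is closed and convex because $v_3^\star+p_{3,k-1}\ge0$. By Jensen's inequality, the left side of (18) is nonpositive.

*2) Sparse dual updates:* Let $\varphi_{i,k}=-\langle G_i(y^\star),p_{i,k}\rangle$. This is zero for $i=1$, and nonnegative for $i=3$ by complementary slackness.

For $1\le k\le K$, the properties of $s_i(k)$ and the bound $v_3^\star+p_{3,k+j}\ge0$ give $\langle s_i(k),(\mathcal N_ip_i)_k\rangle\le-\langle s_i(k),v_i^\star\rangle$. For $2\le k\le K$, this reads

$$
\langle v_i^\star,s_i(k)\rangle+(\mathcal N_i\varphi_i)_k+\Big\langle(\mathcal N_ip_i)_k,\ \frac{p_{i,k}-p_{i,k-1}}{\gamma_i}-(1+\theta_i)g_{i,k}+\theta_ig_{i,k-1}\Big\rangle\le0.\tag{19}
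$$

For $k=1$, (19) holds with an error of at most

$$\|(\mathcal N_ip_i)_1\|\big(\|v_i(0)-v_i^\star\|/\gamma_i+L_i\|y(0)-y^\star\|\big)=\epsilon.$$

With its first term deleted, (19) also holds for the remaining indices. For $k>K$ the other two terms vanish, and for $k\le0$ it reduces to $(\mathcal N_i\varphi_i)_k\le0$.

*3) Dense dual update:* Put $b=\mathcal M^*a$, $\tilde z=z(0)-z^\star$, $\tilde a=\sum_ka_k$, and

$$(\mathcal Ya)_k=a_k-Wa_{k-1}+H\sum_{j<k}a_j.$$

By (5), (6), $Wu^\star=u^\star$, and $Hu^\star=0$, we have $Be_k=\rho(\mathcal Ya)_k+\tilde z$ for $2\le k\le K$. At $k=1$ there is the extra term $-\rho W(u(0)-u^\star)$. For $k\le0$, both $Be_k$ and $(\mathcal Ya)_k$ vanish, and for $k>K$, $b_k=0$.

In addition, $\sum_{k\ge1}b_k=\tilde a-\sum_{k\le0}b_k$, where

$$\Big\|\sum_{k\le0}b_k\Big\|\le\sum_j|j|w_j\,S_K/\sqrt\rho.$$

Since $H\preceq I$, we also have $\|\tilde z\|^2\le\|\tilde z\|_{H^\dagger}^2\le\rho R$. Hence

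$$\sum_k\langle B^Ta_k,(\mathcal Me)_k\rangle=\sum_k\langle b_k,Be_k\rangle=\rho\sum_k\langle b_k,(\mathcal Ya)_k\rangle+\langle\tilde z,\tilde a\rangle+\epsilon.\tag{20}$$

We claim that

$$\sum_k\langle b_k,(\mathcal Ya)_k\rangle=\tfrac12\|\tilde a\|_H^2+\int\hat a^*F_\theta\hat a.\tag{21}$$

The terms without $H$ follow from Parseval's identity. For the term with $H$, split $b=a+(\mathcal M^*-I)a$. The first part contributes $\frac12\|\tilde a\|_H^2-\frac12\sum_k\|a_k\|_H^2$, in agreement with $\operatorname{Re}(e^{-\mathrm i\omega}/D)=-\frac12$. In the second part, move $\mathcal M-I$ onto the bounded sequence of partial sums of $a$. Because $\mathcal M$ has finite size, the result is the convolution of $a$ with a summable kernel of symbol $(m_\theta-1)e^{-\mathrm i\omega}/D$. Parseval's identity applies again and proves (21).

Since $\tilde z\in\operatorname{Range}(H)$,

$$\tfrac\rho2\|\tilde a\|_H^2+\langle\tilde z,\tilde a\rangle\ge-\tfrac1{2\rho}\|\tilde z\|_{H^\dagger}^2\ge-\tfrac R2.\tag{22}$$

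*4) Combining the bounds:* Sum (18) and (19) over $k\in\mathbb Z$. Filters preserve the sum of a summable sequence, and $\Gamma_k,\varphi_{i,k}\ge0$. Using (20)–(22) and Parseval's identity, we obtain $\Sigma_K+\int\Psi\le\epsilon$, where

$$
\begin{aligned}
\Psi={}&\big(\alpha\operatorname{Re}(m_\theta\bar D)-\bar wL_f|D|^2\big)\|\hat e\|^2+\rho\,\hat a^*F_\theta\hat a\\
&+\sum_i\Big(\frac{\operatorname{Re}(\bar\nu_iD)}{\gamma_i}\|\hat p_i\|^2+\operatorname{Re}\big[\big(e^{\mathrm i\omega}m_\theta-\bar\nu_i(1+\theta_iD)\big)\hat p_i^*\hat g_i\big]\Big).
\end{aligned}
$$

By Lemma 1(b) and Young's inequality, the $i$th summand is at least

$$\frac{|D|^4}{2\gamma_i}\|\hat p_i\|^2-C\gamma_i|D|^2\|\hat g_i\|^2.$$

The negative term involves only first differences of $g_i$, so Lipschitz continuity controls it:

$$\int|D|^2\|\hat g_i\|^2=\sum_k\|g_{i,k}-g_{i,k-1}\|^2\le L_i^2\int|D|^2\|\hat e\|^2.$$

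By Lemma 1(a) and (12), a sufficiently large $C_0$ therefore gives

$$\Sigma_K+\int\Big(\frac{\alpha\theta}4|D|^2\|\hat e\|^2+\sum_i\frac{|D|^4}{2\gamma_i}\|\hat p_i\|^2+\rho\,\hat a^*F_\theta\hat a\Big)\le C(R+\sqrt R\,S_K).\tag{23}$$

Since $1-\theta\le\theta_2$, the hypotheses of Lemma 1(c) follow from (7). This is the only use of $\theta+\theta_2\ge1$. Thus every term on the left of (23) is nonnegative. On $\Omega$, the integrand is at least

$$\frac\theta C\Big(\alpha\|\hat e\|^2+\sum_i\frac{\|\hat p_i\|^2}{\gamma_i}+\rho\|\hat a\|^2\Big).$$

Suppose the maximum defining $S_K$ is attained at $k=K$. Applying Lemma 2 to the sequence that attains it gives $\theta S_K^2\le C(R+\sqrt R\,S_K)$, and hence $S_K\le C\sqrt R/\theta$. For general $K$, we have $S_K=S_{K'}$ for some $K'\le K$ with this property, so the same bound holds. This bounds $E(K)$, and (23) then bounds $\Sigma_K$.

*5) Condition (13):* Split $a_k=a_k'+a_k''$ into its components in $\operatorname{Null}(H)$ and $\operatorname{Range}(H)$. Both subspaces are invariant under $W$ and $H$. Extend $a'$ using $\mathcal M_\theta^*$ and $a''$ using $\mathcal M_1^*$, and count them as separate sequences in $S_K$. Steps 1 and 2 are unchanged.

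In Step 3, take $b=\mathcal M_\theta^*a'+\mathcal M_1^*a''$. The form $\hat a^*F_\theta\hat a$ becomes

$$\hat a'^*F_\theta\hat a'+\hat a''^*F_1\hat a''.$$

Lemma 1(c) applies to the first term because $W=I$ and $H=0$ on $\operatorname{Null}(H)$. It applies to the second because $W\preceq I$, and it gives $F_1\succeq\frac{\theta_2\eta}2I$ on $\operatorname{Range}(H)$.

Equation (20) acquires the extra term $\sum_k\langle B^Ta_k'',((\mathcal M_\theta-\mathcal M_1)e)_k\rangle$. By Lemma 1(a), its modulus is at most

$$\int CL_2|D|\|\hat a''\|\|\hat e\|\le\int\Big(\frac\rho2\hat a''^*F_1\hat a''+\frac{CL_2^2}{\rho\theta_2\eta}|D|^2\|\hat e\|^2\Big).$$

Condition (13) absorbs the last term. Thus (23) holds with half of the new dense form, and the rest of Step 4 applies. ∎

### D. Proof of Theorem 1

Set $s_2=0$ and $J_i=\sum_{\ell=1}^k(G_i(y(\ell))+s_i(\ell))$. For $i\in\mathcal S$, the definition of $s_i$ gives

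$$J_i=\frac{v_i(k)-v_i(0)}{\gamma_i}-\theta_i\big(G_i(y(k))-G_i(y(0))\big).$$

Since $z(\ell)\in\operatorname{Range}(H)$ for all $\ell$, (5) gives $J_2=\rho(\mathbf 1_n\otimes I)^T(u(k)-u(0))$. By Lemma 3 and $\gamma_iL_i^2\le\alpha$,

$$\|J_i\|\le\frac{C\sqrt{R/\gamma_i}}\theta\quad(i\in\mathcal S),\qquad\|J_2\|\le\frac{C\sqrt{n\rho R}}\theta.$$

We have $kG_i(\bar y(k))=J_i$ for $i=1,2$. Convexity and $s_3\ge0$ give $kG_3(\bar y(k))\le J_3$. This proves the three feasibility bounds.

Let $J=\sum_{i=1}^3\langle v_i^\star,J_i\rangle$. By the definition of $R$, $|J|\le CR/\theta$. From $\Gamma(\bar y(k))\ge0$ and the convexity of $\Phi$,

$$-J\le k\big(\Phi(\bar y(k))-\Phi(y^\star)\big)\le\sum_{\ell=1}^k\big(\Phi(y(\ell))-\Phi(y^\star)\big)=\Sigma_k-J.$$

Lemma 3 now gives the objective bound. ∎

### E. Proof of Proposition 1

*1) Reduction to four scalars:* Let $\gamma$ be the dual step-size of the sparse method in use, and let $w=1-\theta_2\eta\in[0,1]$. The map $[\cdot]_+$ is positively homogeneous and $Q\phi\ge0$. Hence, by induction,

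$$y(k)=\xi_k\phi,\qquad u(k)=u_k\phi,\qquad z(k)=z_k\phi,$$

and the sparse multiplier equals $(1+\mu_k)Q\phi$, where

$$
\begin{aligned}
&\alpha(\xi_{k+1}-\xi_k)+\varepsilon\mu_k+u_{k+1}=0,\\
&u_{k+1}=wu_k+(\xi_{k+1}-z_k)/\rho,\\
&z_{k+1}=z_k+\rho\eta u_{k+1},\\
&\mu_{k+1}=\mu_k+\gamma\varepsilon\big((1+\theta)\xi_{k+1}-\theta\xi_k\big)+s_{k+1}.
\end{aligned}\tag{24}
$$

In the equality version, $s_k=0$. In the inequality version, $s_k$ is the least nonnegative number that makes $\mu_k\ge-1$.

Write $X_k=(\xi_k,u_k,z_k,\mu_k)^T$. Then $X_0=-\mathbf e_4$ and $X_{k+1}=T_\varepsilon X_k+s_{k+1}\mathbf e_4$ for a real matrix $T_\varepsilon=T_0+O(\varepsilon)$.

*2) An unstable pair of eigenvalues:* Put

$$A(\zeta)=(\zeta-w)(\zeta-1)+\eta\zeta,\qquad V(\zeta)=\alpha\rho A(\zeta)+\zeta^2.$$

By (24), the characteristic equation of $T_\varepsilon$ is

$$(\zeta-1)^2V(\zeta)+\rho\gamma\varepsilon^2\big((1+\theta)\zeta-\theta\big)A(\zeta)=0.\tag{25}$$

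We have $V(\pm1)>0$, and the product of the roots of $V$ is $\alpha\rho w/(1+\alpha\rho)\in[0,1)$. Thus both roots of $V$ lie in the open unit disc.

Near $\zeta=1$, substitute $\zeta=e^\lambda$. Equation (25) becomes

$$4\sinh^2(\lambda/2)=-\varepsilon^2U(e^\lambda),\qquad U(\zeta)=\frac{\rho\gamma((1+\theta)\zeta-\theta)A(\zeta)}{\zeta V(\zeta)}.$$

Since $U(1)>0$, taking square roots and applying the implicit function theorem gives

$$\lambda=\pm\mathrm i\varepsilon\sqrt{U(1)}-\tfrac12\varepsilon^2U'(1)+O(\varepsilon^3).$$

From $A(1)=\eta$ and $A'(1)=\eta(1+\theta_2)$, we compute

$$\frac{U'(1)}{U(1)}=\theta-\frac{1-\theta_2}{1+\alpha\rho\eta},$$

which is negative by (15). For small $\varepsilon>0$, the matrix $T_\varepsilon$ therefore has nonreal eigenvalues $\zeta,\bar\zeta$ with $|\zeta|>1$.

*3) The projection cannot cancel the unstable component:* The double eigenvalue $1$ of $T_0$ has the two eigenvectors $(1,0,1,0)^T$ and $\mathbf e_4$. Let $\Pi$ be its spectral projection. Choose a norm with

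$$\|X\|=\|\Pi X\|+\|(I-\Pi)X\|$$

in which $T_0$ contracts $\operatorname{Null}(\Pi)$ by a factor $q<1$.

We have $0\le s_{k+1}\le\gamma\varepsilon|(1+\theta)\xi_{k+1}-\theta\xi_k|$. Hence $\|X_{k+1}-T_0X_k\|\le c\varepsilon\|X_k\|$, with $c$ independent of $k$ and of small $\varepsilon$. If $\|(I-\Pi)X_k\|\le\|\Pi X_k\|$ and $4c\varepsilon\le1-q$, then

$$\|(I-\Pi)X_{k+1}\|\le(q+2c\varepsilon)\|\Pi X_k\|\le(1-2c\varepsilon)\|\Pi X_k\|\le\|\Pi X_{k+1}\|.$$

Since $\Pi X_0=X_0$, it follows that $\|\Pi X_k\|\ge\|X_k\|/2$ for all $k$.

The spectral projection $\Pi_\varepsilon$ of $T_\varepsilon$ for $\zeta,\bar\zeta$ tends to $\Pi$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\|\Pi_\varepsilon X_k\|\ge\|X_k\|/3$ for all $k$. Let $\psi$ be a left eigenvector for $\zeta$, and set $Z_k=\psi^TX_k$. Since $X_k$ is real, $|Z_k|$ is bounded below by a positive multiple of $\|\Pi_\varepsilon X_k\|$, and hence of $\|X_k\|$. Also,

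$$Z_{k+1}=\zeta Z_k+\psi_4s_{k+1}.\tag{26}$$

If $k=0$ or $s_k>0$, then $\mu_k=-1$, so $|Z_k|$ exceeds a fixed positive number. Otherwise $|Z_k|=|\zeta||Z_{k-1}|$. Therefore $\inf_k|Z_k|>0$. In the equality version, $|Z_k|=|\zeta|^k|Z_0|$, which proves the exponential growth.

*4) The running average:* The objective error is $-\varepsilon\bar\xi_k$, where $\bar\xi_k=\frac1k\sum_{\ell=1}^k\xi_\ell$. Suppose that $\bar\xi_k\to0$. Then $\xi_k=o(k)$. With $N_k=\sum_{\ell=1}^ks_\ell$, summing the last line of (24) gives

$$\mu_k+1=\gamma\varepsilon(k\bar\xi_k+\theta\xi_k)+N_k.$$

If $N_k>0$, let $j\le k$ be the last index with $s_j>0$. Then $\mu_j=-1$, so

$$N_k=N_j=-\gamma\varepsilon(j\bar\xi_j+\theta\xi_j).$$

Hence $N_k=o(k)$, and consequently $\mu_k=o(k)$. The first two lines of (24) then give $u_k,z_k=o(k)$, so $Z_k=o(k)$.

Because $|\zeta|>1$, we may now solve (26) backward to get $Z_k=-\psi_4\sum_{j\ge1}\zeta^{-j}s_{k+j}$. Thus

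$$\sum_{k<K}|Z_k|\le|\psi_4|\sum_{j\ge1}|\zeta|^{-j}N_{K+j}=o(K).$$

This contradicts $\inf_k|Z_k|>0$. ∎

### F. Proof of Proposition 2

Let $v_k$ and $\mu_k$ be the multipliers of the linear constraint and of $g$, and let $g_k=g(\xi_k,\sigma_k)$. Call $k$ a *peak* if $k\equiv T/4\pmod T$. We show by induction that:

- $\xi_k=\sin k\omega$ and $v_k=\gamma_j\varepsilon\sum_{\ell=1}^k\sin\ell\omega$;
- $\mu_k\ge\gamma_3\delta/2$ at peaks, and $\mu_k=0$ otherwise.

These statements hold at $k=0$. The formula for $v_k$ is nonnegative, because

$$\sum_{\ell=1}^k\sin\ell\omega=\frac{\cos(\omega/2)-\cos((k+\frac12)\omega)}{2\sin(\omega/2)}\ge0.$$

So the projection in (4) does not alter $v_k$ when $j=3$.

Whenever $\xi_k=\sin k\omega$, we have $2g_k=\delta$ at a peak. Off the peaks, $\xi_k-1+\delta\le-3\delta$, so

$$2g_k=\sigma_k-2\delta\in[-\tfrac52\delta,-2\delta].\tag{27}$$

For the induction step, first replace $g$ in (9) by its minorant $\frac12(\sigma-2\delta)$. The minimizer is

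$$\xi_{k+1}=\xi_k+\sin\omega-\frac{\varepsilon v_k}\alpha,\qquad\sigma_{k+1}=\max\Big\{-\frac\delta2,\ \frac{\alpha\sigma_k-\mu_k/2}{1+\alpha}\Big\}.\tag{28}$$

The first equation gives $\xi_1=\sin\omega$ and, for $k\ge1$, $\xi_{k+1}=2\xi_k\cos\omega-\xi_{k-1}$. Hence $\xi_{k+1}=\sin((k+1)\omega)$.

If $k$ is not a peak, then $\mu_k=0$ and the replacement changes nothing. If $k$ is a peak, then $k+1$ is not, so the minorant equals $g$ at the point (28). In both cases, (28) is the true update.

It remains to update $\mu$.

- If $k+1$ is a peak, then $\mu_{k+1}=\gamma_3(g_{k+1}+\theta_3(g_{k+1}-g_k))\ge\gamma_3\delta/2$.
- If $k$ is a peak, the argument of $[\cdot]_+$ in (4) is $\gamma_3(g_k+g_{k+1}+\theta_3(g_{k+1}-g_{k-1}))$. By (27), this is at most $\frac{\gamma_3}2(\delta-2\delta+\frac\delta2)<0$, so $\mu_{k+1}=0$.
- Otherwise, the argument is at most $\frac{\gamma_3}2(-2\delta+\frac\delta2)<0$, and again $\mu_{k+1}=0$.

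This completes the induction.

The running average of $\xi_k$ tends to zero. On the other hand, $\sigma_k\le0$ for all $k$, and (28) shows that after every peak

$$\sigma_{k+1}\le-c,\qquad c=\min\Big\{\frac\delta2,\frac{\gamma_3\delta}{4(1+\alpha)}\Big\}>0.$$

The running average of $\sigma_k$ therefore has limit superior at most $-c/T$. The objective error has limit inferior at least $c^2/(2T^2)>0$. ∎

## References

[1] X. Wu, H. Wang, and J. Lu, "Distributed optimization with coupling constraints," arXiv:2102.12989, 2021.

[2] H. Yu and M. J. Neely, "A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs," *SIAM J. Optim.*, vol. 27, no. 2, pp. 759–783, 2017.

[3] A. Falsone and M. Prandini, "Augmented Lagrangian tracking for distributed optimization with equality and inequality coupling constraints," *Automatica*, vol. 157, 2023.

[4] K. Gong and L. Zhang, "Decentralized proximal method of multipliers for convex optimization with coupled constraints," arXiv preprint, 2023.

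[5] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," *IEEE Trans. Signal Process.*, vol. 63, no. 22, pp. 6013–6023, 2015.

[6] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, no. 1, pp. 120–145, 2011.

[7] E. Y. Hamedani and N. S. Aybat, "A primal-dual algorithm with line search for general convex-concave saddle point problems," *SIAM J. Optim.*, vol. 31, no. 2, pp. 1299–1329, 2021.

[8] S. Banert, M. Upadhyaya, and P. Giselsson, "The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$," arXiv:2309.03998, 2023.

[9] M. Upadhyaya, "The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$," arXiv:2604.06423, 2026.

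[10] T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta, "AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games," arXiv:2609.32995, 2026.

[11] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, "LongTails: Automated research in optimization," arXiv:2611.13872, 2026.

[12] Y. Li and M. Yan, "On linear convergence of two decentralized algorithms," arXiv:1906.07225, 2019.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[14] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, no. 5, pp. 539–549, 1968.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.
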